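# The Error Floor of Federated Multi-Objective Learning with Unreliable Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated multi-objective learning (FMOL), clients differ in which of $S$ objectives they care about (objective heterogeneity) and in the data they hold for each objective (data heterogeneity). When a fraction $\beta$ of the clients may drop out or lie, every method for the average loss has a worst-case error floor of order $\beta G^2$, where $G^2$ measures both kinds of heterogeneity together.

We determine the floor for Pareto stationarity up to absolute constants. Let $\zeta^2$ measure data heterogeneity alone, and require the client weights that witness stationarity to be within $\chi^2$-divergence $\gamma^2\le1$ of uniform. Once $\gamma^2$ exceeds a constant times $S\beta$, which is necessary, the minimax floor for smooth non-convex losses is $\Theta(\beta\zeta^2)$ if the faulty set can change between rounds and $\Theta(\beta^2\zeta^2/\gamma^2)$ if it is fixed. Neither floor depends on how strongly the objectives conflict.

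Both floors are attained at the rate of gradient descent by a polynomial-time multi-gradient method. It receives one vector per client and knows neither the objectives nor their assignment to clients. Without data heterogeneity, we also obtain linear convergence for strongly convex losses, and the exact numbers of missing and falsified reports per round that can be tolerated.

## 1 Introduction

Yang et al. [1] introduced FMOL to model $M$ clients that train one model for $S$ possibly conflicting objectives. Their framework separates two ways in which clients differ. Under *objective heterogeneity*, they care about different objectives. Under *data heterogeneity*, they hold different data for the same objective. The goal is a Pareto stationary point, at which no direction improves all objectives.

The analysis in [1] assumes that every client answers truthfully in every round. In a real system some answers are missing and some are false. For the average loss, the consequence is well understood. If a fraction $\beta$ of the clients is unreliable and the honest gradients have variance $G^2$ across clients, then no algorithm can guarantee a squared gradient norm below order $\beta G^2$ [6, 8]. This is especially damaging in FMOL, because conflicting objectives make $G$ large even when all clients have identical data.

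Pareto stationarity leaves the weights free, so this lower bound does not apply to it. There are three obstacles to using that freedom. First, one false zero gradient stops multi-gradient descent. Second, even if every step uses a convex combination of honest gradients, the adversary can change the combination from round to round, and then no function need decrease. Third, Pareto stationarity with unrestricted weights is a weak goal, since optimizing a single client achieves it. This leads to the following question:

*With unreliable clients, how accurately can one reach Pareto stationarity with nearly uniform weights, and which kind of heterogeneity limits the accuracy?*

We answer it with matching upper and lower bounds. Our contributions are as follows.

- We propose certified federated multi-gradient descent (CFMGD). It converges at rate $O(1/T)$ to a floor that depends on the data heterogeneity $\zeta$ alone (Theorem 1). It needs no bound on the gradients or on the conflict between objectives. For fixed faults its floor can be as small as $O(\beta^2\zeta^2)$. Already for $S=1$, which is the standard heterogeneity assumption, this is a factor $\beta$ below the lower bound for the average loss.

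- We prove that the floors of CFMGD are optimal among all randomized algorithms. So is the amount of reweighting that it needs (Theorem 3 and Corollary 4).

- For $\zeta=0$, we obtain accelerated linear convergence for strongly convex losses under fixed faults (Theorem 2). We also show that, with $b_1$ missing and $b_2$ falsified reports chosen anew in each round, convergence is possible if and only if $M>S(b_1+2b_2)$ (Theorem 5).

Section 2 discusses earlier work. Section 3 gives the model and the algorithm, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

**Table 1.** Floors for the squared stationarity measure with exact gradients. $G_{\max}$ bounds the deviation of every honest gradient from their mean.

| Result | Goal | Faults | Condition | Floor |
|---|---|---|---|---|
| [6, 7] | Average loss | Fixed | Variance $G^2$ | $\Theta(\beta G^2)$ |
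| [8] | Average loss | Dropouts | Variance $G^2$ | $\Theta(\beta G^2)$ |
| [9] | Average loss | Moving | Label skew, clean server data | $O(\beta^2G_{\max}^2)$ |
| [10] | Honest mixture | Fixed | Convex, dimension one | $0$ |
| **This paper** | Pareto, weights within $\gamma$ | Moving | $S\beta\lesssim\gamma^2$ | $\Theta(\beta\zeta^2)$ |
| **This paper** | Pareto, weights within $\gamma$ | Fixed | $S\beta\lesssim\gamma^2$ | $\Theta(\beta^2\zeta^2/\gamma^2)$ |

## 2 Related work

**1) Federated multi-objective optimization.** Multi-gradient descent moves along the shortest vector in the convex hull of the gradients [5]. Hu et al. [4] applied it to client losses, with weights constrained to stay near a reference vector. Yang et al. [1] allowed arbitrary assignments of objectives to clients. Later work reduced the uploads [2] and added variance reduction [3]. These convergence results do not cover adversarially missing or falsified reports.

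**2) Learning with unreliable clients.** The floor $\Theta(\beta G^2)$ for the average loss is established in [6, 7] for Byzantine clients and in [8] for adversarial dropouts. It can be avoided when the honest losses are redundant [11], or by personalizing part of the model [12].

Two works are closest to ours. Su and Vaidya [10] proposed minimizing a well-spread convex combination of the honest losses, and achieved this for convex functions of one variable. Bao, Wu and He [9] observed that under label skew the honest gradients lie near a low-dimensional simplex. Their method uses clean server data for each class and a lower bound on a singular value, and its floor still grows with the differences between classes.

**3) Tools.** The rule in Theorem 5 uses the safe area of Byzantine vector agreement [13]. The reweighting step in Lemma 1 is due to Cohen et al. [14], and we include a proof. A related rescaling was used to compute points of large Tukey depth in [15]; see also [16]. Reconstructing each data point from a spread-out combination of the others appears in robust estimation [17]. Removing clients by an accumulated score appears in [18]. Our analysis adds an exact repair argument (Lemma 2), which keeps one fixed mixture of honest losses available to the minimum-norm step in every round.

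## 3 Federated multi-objective learning with unreliable clients

### 3.1 Pareto stationarity with nearly uniform weights

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $u=(1/M,\dots,1/M)$. For a probability vector $\lambda\in\mathbb R^M$, put
$$\chi(\lambda)=\sqrt M\,\|\lambda-u\|.$$
Then $\chi(\lambda)^2=M\|\lambda\|^2-1$ is the $\chi^2$-divergence of $\lambda$ from uniform.

Let $H\subseteq[M]$ be the unknown set of honest clients. Client $i\in H$ has a loss $h_i:\mathbb R^d\to\mathbb R$.

**Definition 1.** For $\gamma\in(0,\infty]$, let
$$\mathcal P_\gamma(x)=\min\Big\{\Big\|\sum_{i\in H}\lambda_i\nabla h_i(x)\Big\|^2:\ \lambda\text{ a probability vector supported on }H,\ \chi(\lambda)\le\gamma\Big\},$$
with $\min\emptyset=\infty$.

The usual measure of Pareto stationarity is $\mathcal P_\infty$, and a smaller $\gamma$ gives a stronger requirement. If $\mathcal P_\gamma(x)=0$, then $x$ is an exact stationary point of a slightly reweighted average of the honest losses.

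### 3.2 The framework

As in [1], a binary matrix $A=(a_{s,i})$ records which objectives interest which clients, and $f_{s,i}$ is client $i$'s version of objective $s$. Each honest client combines its objectives into
$$h_i=\sum_{s}p_{s,i}f_{s,i},$$
where $p_i$ is a private probability vector supported on $\{s:a_{s,i}=1\}$. We use only the following consequence of this structure.

**Assumption 1** (Heterogeneity). There are probability vectors $p_i\in\mathbb R^S$, $i\in H$, and for each $x$ a matrix $J(x)\in\mathbb R^{d\times S}$, such that
$$\frac1M\sum_{i\in H}\|\nabla h_i(x)-J(x)p_i\|^2\le\zeta^2 .$$

The vectors $p_i$ do not depend on $x$, and nothing is assumed about $J$. The assumption covers three settings.

- **FMOL.** Take the columns of $J$ to be the gradients of the global objectives $f_s$. Then $\zeta$ depends only on the differences $\nabla f_{s,i}-\nabla f_s$. If $\mathcal P_\gamma(x)\le\varepsilon^2$, some convex combination of the $\nabla f_s(x)$ has norm at most $\varepsilon+\zeta\sqrt{1+\gamma^2}$.
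- **Label skew.** If the clients mix $S$ common class distributions in different proportions, then $\zeta=0$.
- **Standard federated learning.** If the honest gradients have variance at most $G^2$, the assumption holds with $S=1$ and $\zeta=G$.

In each round the server broadcasts one point, and each client is asked for one gradient there. Fix an integer $1\le b<M$ and put $\beta=b/M$. The adversary sees everything that has happened, including the current honest reports.

**Definition 2.** Under *moving faults*, the adversary chooses in each round $t$ a set $F_t\subseteq H$ with $|F_t|\ge M-b$. The reports of $F_t$ arrive unchanged. All other reports are arbitrary or missing. *Fixed faults* are the special case $F_t=H$ for all $t$.

### 3.3 The algorithm

The server uses only weights under which each client's contribution can be approximately rebuilt from small multiples of all the reports.

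**Definition 3.** Let $0<\rho\le1/2$. A *$\rho$-certificate* is a probability vector $w\in\mathbb R^M$ together with a matrix $R\in\mathbb R^{M\times M}$ such that, for all $i,j$,
$$\sum_{l}R_{li}=w_i,\qquad |R_{ji}|\le\frac{\rho\,w_j}{b},\qquad \|Re_i\|\le\frac{3\rho}{M\sqrt b}.$$
We always write $Q=\operatorname{diag}(w)-R$, with matching subscripts and superscripts.

Note that $\mathbf 1^\top Q=0$, and that row $j$ of $Q$ vanishes when $w_j=0$. If the columns of $Y$ are the reports, then $YQe_i$ is the error made in rebuilding client $i$'s contribution.

**Algorithm 1 (CFMGD).** The parameters are the number of rounds $T$, a batch size $K$, an integer $k$ and a number $c>0$. Initially all scores are zero and no client is retired. For $t=0,\dots,T-1$:

*At each client:*

1. Return the average of $K$ stochastic gradients of $h_i$ at $x_t$.

*At the server:*

2. Collect the reports in $Y_t\in\mathbb R^{d\times M}$, with zero columns for missing reports.
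3. Among all $\frac12$-certificates with $\chi(w)\le5\sqrt{k/M}$ and with $w_i=0$ for every retired $i$, find $(w_t,R_t)$ minimizing
$$\|Y_tw\|^2+c\,\|Y_tQ\|_F^2. \tag{1}$$
Let $\Psi_t$ be the minimum value.
4. Set $v_t=Y_tw_t$ and $x_{t+1}=x_t-v_t/L$.
5. Add $s_{t,i}=\|Y_tQ_te_i\|^2/\|Y_tQ_t\|_F^2$ to the score of each client $i$, with $0/0=0$. Retire every client whose score has reached $T/k$.

Output $x_\tau$, where $\tau$ is uniform among the $\lceil T/2\rceil$ rounds with the smallest $\Psi_t$.

Problem (1) is a convex quadratic program with linear and Euclidean-norm constraints in $M+M^2$ variables. It depends on the reports only through their Gram matrix and can be solved to any accuracy in polynomial time. We analyze exact solutions. An additive slack $\eta$ in the optimality condition (3) below adds $O(\eta)$ to the bounds.

The scores sum to at most $T$, so at most $k$ clients are ever retired. Retired clients may be honest. The analysis never needs to identify a faulty client.

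## 4 Pareto stationary convergence analysis

### 4.1 Convergence guarantees

**1) The non-convex setting.** We make two standard assumptions.

**Assumption 2** (Smoothness). For each $i\in H$, the gradient $\nabla h_i$ is $L$-Lipschitz and $h_i(x_0)-\inf h_i\le\Delta$.

**Assumption 3** (Noise). Given the past, the honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Theorem 1** (CFMGD for non-convex losses). *Let Assumptions 1–3 hold, let $Sb\le k\le M/28$, and put $\gamma=9\sqrt{k/M}$. There is an absolute constant $C$ such that the following hold.*

*(a) Under moving faults, with $c=b$,*
$$\mathbb E\,\mathcal P_\gamma(x_\tau)\le C\Big(\frac{L\Delta}{T}+\beta\zeta^2+\frac{\gamma^2\sigma^2}{K}\Big).$$

*(b) Under fixed faults, with $c=b^2/k$ and $T\ge k/b$,*
$$\mathbb E\,\mathcal P_\gamma(x_\tau)\le C\Big(\frac{L\Delta}{T}+\frac{\beta^2\zeta^2}{\gamma^2}+\frac{\gamma^2\sigma^2}{K}\Big).$$

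Three consequences are worth noting.

1. If $\zeta=0$, then accuracy $\varepsilon^2$ takes $O(1+L\Delta/\varepsilon^2)$ rounds with batch size $O(1+\gamma^2\sigma^2/\varepsilon^2)$. This number of rounds is optimal even for identical clients with no faults [19].
2. The algorithm does not use $S$, $\zeta$ or the vectors $p_i$. The bounds therefore hold for the best description of the honest losses by at most $k/b$ latent objectives, whether or not the problem was posed with several objectives.
3. If the honest gradients have variance $G^2$, Cauchy–Schwarz shows that the gradient of their average loss has norm at most $\sqrt{\mathcal P_\gamma}+\gamma G$. Taking $S=1$ and $k=b$ thus recovers the optimal floor $O(\beta G^2)$ for the average loss.

**2) The strongly convex setting.** With exact gradients and no data heterogeneity, certificates also allow the server to run an accelerated method.

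**Theorem 2** (Linear convergence). *Let Assumptions 1 and 2 hold with $\zeta=0$, and let every honest loss be $\mu$-strongly convex. Assume exact gradients and fixed faults, and take $k$ and $\gamma$ as in Theorem 1. For $0<\varepsilon^2\le L\Delta$, the deterministic algorithm of Appendix B.2 stops after*
$$O\Big(S\sqrt{L/\mu}\,\log\frac{4L\Delta}{\varepsilon^2}\Big)$$
*rounds at a point $x$ with $\mathcal P_\gamma(x)\le\varepsilon^2$. This point is within distance $\varepsilon/\mu$ of a Pareto optimal point of the honest losses.*

### 4.2 Lower bounds and the exact fault threshold

The lower bounds apply to every randomized algorithm, with any number of rounds and exact gradients. We write $\hat x$ for its output.

**Theorem 3** (Lower bounds). *Let $L\Delta\ge2\zeta^2/\beta$. For every algorithm, and in each case below, there are an instance satisfying Assumptions 1 and 2 and an adversary with the stated property.*

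*(a) Under moving faults, even if reports are only dropped and $S=d=1$,*
$$\mathbb E\,\mathcal P_\infty(\hat x)\ge\beta\zeta^2/128.$$

*(b) Under fixed faults, for any given $\gamma^2\ge\beta$, even with $S=1$ and strongly convex quadratic losses,*
$$\mathbb E\,\mathcal P_\gamma(\hat x)\ge\frac{\beta^2\zeta^2}{80\min\{\gamma^2,1\}}.$$

*(c) Under fixed faults, if $\gamma^2\le S\beta/4$ or $M\le Sb$, then even with $\zeta=0$,*
$$\mathbb E\,\mathcal P_\gamma(\hat x)\ge\beta^2L\Delta/8.$$

Define the *minimax floor* as the infimum, over algorithms, numbers of rounds and batch sizes, of the worst-case value of $\mathbb E\,\mathcal P_\gamma(\hat x)$. Theorem 1 with $k=\lfloor M\min\{\gamma^2/81,1/28\}\rfloor$ and Theorem 3 together determine it.

**Corollary 4** (Minimax floors). *Let $M\ge28Sb$, $\gamma^2\ge81S\beta$ and $L\Delta\ge2\zeta^2/\beta$. The minimax floor is*
$$\Theta(\beta\zeta^2)\ \text{ under moving faults},\qquad \Theta\Big(\frac{\beta^2\zeta^2}{\min\{\gamma^2,1\}}\Big)\ \text{ under fixed faults}.$$

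By Theorem 3(c), the conditions on $M$ and $\gamma$ are necessary up to their constants. For unrestricted weights and moving faults, we can find the threshold on $M$ exactly.

**Theorem 5** (Exact threshold). *Let Assumptions 1 and 2 hold with $\zeta=0$, and assume exact gradients. Suppose that in each round at most $b_1$ reports are missing, and at most $b_2$ of the received reports are not true honest gradients.*

*(a) If $M>S(b_1+2b_2)$, a deterministic algorithm achieves $\mathcal P_\infty(\hat x)\le2L\Delta/T$.*

*(b) If $M\le S(b_1+2b_2)$, every algorithm has $\mathbb E\,\mathcal P_\infty(\hat x)\ge L\Delta/(16\pi S^2)$ on some instance.*

For $b_2=0$, the algorithm in (a) is ordinary multi-gradient descent on the clients that answer. So that method tolerates any adversarial dropout rate below $1/S$, and no method tolerates more.

## 5 Conclusion and discussions

The two kinds of heterogeneity in FMOL behave differently when clients are unreliable. Objective heterogeneity forces a reweighting of order $S\beta$ in $\chi^2$-divergence, and beyond that costs no accuracy. Data heterogeneity causes a floor, which we have determined for both fault models.

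The results have limits. The constants in Theorem 1 are not optimized, and we report no experiments. CFMGD uses minibatches at the broadcast point and takes no local steps. For $b_2>0$, we do not give a polynomial-time implementation of the rule in Theorem 5. We also do not know whether the factor $S$ in Theorem 2 is necessary, or whether linear convergence is possible under moving faults.

## A Existence and repair of certificates

Let $P\in\mathbb R^{S\times M}$ have columns $p_i$ for $i\in H$ and zero columns elsewhere.

**Lemma 1** (Existence). *Let $Sb\le k\le M/28$, and let $H'\subseteq H$ have size at least $M-2k$. There is a $\frac15$-certificate $(w^*,R^*)$, with $w^*$ supported on $H'$, such that*
$$PQ^*=0,\qquad \|Q^*\|\le\frac4{3M},\qquad \chi(w^*)\le3.1\sqrt{k/M}.$$
*Moreover, $R^*=\operatorname{diag}(w^*)\Pi$ for an orthogonal projection $\Pi$ with $|\Pi_{ji}|\le1/(5b)$ for all $i,j$.*

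*Proof.* Put $\alpha=1/(5b)$. For $\delta>0$, minimize
$$\log\det V(t)+\alpha\sum_{i\in H'}t_i,\qquad V(t)=\delta I+\sum_{i\in H'}e^{-t_i}p_ip_i^\top,$$
over $t\in[0,\infty)^{H'}$. A minimizer exists because $\log\det V(t)\ge S\log\delta$.

At a minimizer, set $\omega_i=e^{-t_i/2}$ and $\ell_i=\omega_i^2p_i^\top V^{-1}p_i$. The partial derivative in $t_i$ is $\alpha-\ell_i$. Hence $\ell_i\le\alpha$, with equality whenever $\omega_i<1$. Since $\sum_i\ell_i\le S$, at most $5Sb$ of the $\omega_i$ are below one. Therefore $\sum_i\omega_i\ge M-7k$. Cauchy–Schwarz also gives $(\omega_ip_i^\top y)^2\le\alpha\,y^\top Vy$ for every $y\in\mathbb R^S$.

Let $\delta\to0$ along a sequence on which $\omega$ converges. Extend the limit by zero outside $H'$, and put $\Omega=\operatorname{diag}(\omega)$ and $m=\sum_i\omega_i$. Then $m\ge M-7k\ge3M/4$, and every $z$ in the row space of $P\Omega$ satisfies $z_i^2\le\alpha\|z\|^2$ for all $i$.

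Let $\Pi$ be the orthogonal projection onto this row space. Taking $z=\Pi e_i$ gives $\|\Pi e_i\|^2=\Pi_{ii}\le\alpha$. Hence $|\Pi_{ji}|\le\alpha$ for all $i,j$.

Define $w^*=\omega/m$ and $R^*=\Omega\Pi/m$, so that $Q^*=\Omega(I-\Pi)/m$. Then $PQ^*=0$ and $\|Q^*\|\le1/m\le4/(3M)$.

We check the three certificate conditions. The rows of $Q^*$ vanish outside $H$, so $\mathbf 1^\top Q^*=\mathbf 1^\top PQ^*=0$. Also $|R^*_{ji}|\le\alpha w^*_j$, and
$$\|R^*e_i\|\le\frac{\sqrt\alpha}{m}\le\frac{4}{3\sqrt5\,M\sqrt b}\le\frac{3}{5M\sqrt b}.$$

Finally, $\|w^*\|^2\le1/m$ gives $\chi(w^*)^2\le(M-m)/m\le28k/(3M)\le(3.1)^2k/M$. ∎

The next lemma removes any $b$ clients from a certificate. The server never performs this operation, so we may apply it to the unknown faulty set.

**Lemma 2** (Repair). *Let $(w,R)$ be a $\rho$-certificate, and let $B\subseteq[M]$ have size at most $b$.*

*(i) There is a vector $a$, supported on $B$ and with $\|a\|_\infty\le1/(1-\rho)$, such that $w'=w-Qa$ is a probability vector. It vanishes on $B$ and wherever $w$ vanishes, and*
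$$\chi(w')\le\chi(w)+\Big(1+\frac{3\rho}{1-\rho}\Big)\sqrt\beta .$$
*The added term is $1.75\sqrt\beta$ for $\rho=1/5$ and $4\sqrt\beta$ for $\rho=1/2$.*

*(ii) If $\rho=1/5$, then $w'$ extends to a $\frac12$-certificate $(w',R')$ with $Q'=QU$ for some matrix $U$. For the certificate of Lemma 1, one can take $\|U\|\le3$.*

*Proof.* Write $W=\operatorname{diag}(w)$ and $R=WN$ with $|N_{ji}|\le\rho/b$. For the certificate of Lemma 1, take $N=\Pi$. The submatrix $N_{BB}$ has norm at most $\rho$ as an operator on both $\ell_\infty$ and $\ell_2$. So $(I-N_{BB})^{-1}$ exists and has norm at most $1/(1-\rho)$ on both.

(i) Set $a_B=(I-N_{BB})^{-1}\mathbf 1$, extend it by zero, and put $\theta=Na$. Then
$$\|\theta\|_\infty\le\frac{\rho}{1-\rho}\le1,\qquad w'=W(\mathbf 1-a+\theta).$$
On $B$ we have $a=\mathbf 1+\theta$, so $w'$ vanishes there. Outside $B$ we have $w'_j=w_j(1+\theta_j)\ge0$. The entries of $w'$ sum to one because $\mathbf 1^\top Q=0$.

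The vector $w'-u$ equals $-1/M$ on $B$, and agrees with $w-u+Ra$ outside $B$. Hence
$$\|w'-u\|\le\|w-u\|+\frac{\sqrt b}{M}+\frac{b}{1-\rho}\cdot\frac{3\rho}{M\sqrt b}.$$
Multiplying by $\sqrt M$ gives the bound on $\chi(w')$.

(ii) Now $\|\theta\|_\infty\le1/4$. For $i\notin B$, let $y_i$ be supported on $B$ and equal there to $(I-N_{BB})^{-1}N_{B,i}$. Then $\|y_i\|_\infty\le1/(4b)$, so $\|y_i\|_1\le1/4$. Define
$$Ue_i=(1+\theta_i)(e_i+y_i)\quad(i\notin B),\qquad Ue_i=0\quad(i\in B).$$
Put $Q'=QU$ and $R'=\operatorname{diag}(w')-Q'$. Then $\mathbf 1^\top Q'=0$, and the columns of $R'$ indexed by $B$ are zero.

Let $i\notin B$. The choice of $y_i$ makes $(I-N)(e_i+y_i)$ vanish on $B$. So $R'e_i$ is the vector $(1+\theta_i)R(e_i+y_i)$ with its entries in $B$ set to zero. For $j\notin B$ we have $w_j\le\frac43w'_j$, and therefore
$$|R'_{ji}|\le\frac{25}{16}\cdot\frac{w_j}{5b}\le\frac{5w'_j}{12b},\qquad \|R'e_i\|\le\frac{25}{16}\cdot\frac{3}{5M\sqrt b}\le\frac{3}{2M\sqrt b}.$$
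Thus $(w',R')$ is a $\frac12$-certificate.

If $N=\Pi$, then $\|N\|\le1$, and so $\|U\|\le\frac54(1+\frac54)<3$. ∎

## B Proofs of the convergence guarantees

### B.1 Non-convex functions: proof of Theorem 1

Let $D_t$ and $\Xi_t$ be the $d\times M$ matrices of the honest gradients at $x_t$ and of their minibatch errors, with zero columns outside $H$. Put $E_t=D_t-J(x_t)P$, so that $\|E_t\|_F^2\le M\zeta^2$.

The matrices $Y_t$ and $D_t+\Xi_t$ agree on the columns in $F_t$. They therefore have the same product with any vector or matrix whose rows vanish outside $F_t$.

Define
$$\nu_t=\|\Xi_tu\|+\frac{\gamma}{\sqrt M}\|\Xi_t\|_F .$$
Then $\|\Xi_t\lambda\|\le\nu_t$ whenever $\chi(\lambda)\le\gamma$. Steps 1–4 below hold for every realization of the noise and every behavior of the adversary.

**Step 1: one honest mixture is available in every round.** Let $H'$ consist of the honest clients that are never retired. Then $|H'|\ge M-b-k\ge M-2k$. Take $(w^*,R^*)$ from Lemma 1 and set
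$$\phi=\sum_iw_i^*h_i .$$
This function is $L$-smooth, and $\phi(x_0)-\inf\phi\le\Delta$. It depends on the whole run, which is harmless because the argument is pathwise.

For round $t$, define a certificate $(w',R')$ as follows. Under fixed faults, take $(w^*,R^*)$ itself, with $a=0$ and $U=I$. Under moving faults, apply Lemma 2 to $(w^*,R^*)$ with $B=[M]\setminus F_t$.

In both cases $w'$ is supported on $H'\cap F_t$, and $\chi(w')\le(3.1+1.75)\sqrt{k/M}$. So $(w',R')$ is feasible for (1). The same construction, using only the clients retired so far, shows that (1) is feasible whenever the algorithm reaches it.

Since $PQ^*=0$, we have
$$Y_tw'-\nabla\phi(x_t)=\Xi_tw^*-(E_t+\Xi_t)Q^*a,\qquad Y_tQ'=(E_t+\Xi_t)Q^*U.$$
Here $\|Q^*a\|\le5\sqrt b/(3M)$ and $\|Q^*U\|\le4/M$. The vector $a$ is nonzero only under moving faults, where $c=b$. In both cases, therefore,
$$r_t^2:=\|Y_tw'-\nabla\phi(x_t)\|^2+c\|Y_tQ'\|_F^2\le2\nu_t^2+\frac{22c}{M^2}\|E_t+\Xi_t\|_F^2. \tag{2}$$

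**Step 2: descent.** Problem (1) finds the shortest point in the image of a convex set under the linear map $(w,R)\mapsto(Y_tw,\sqrt c\,Y_tQ)$. Its optimality condition gives
$$\langle v_t,Y_tw'\rangle+c\langle Y_tQ_t,Y_tQ'\rangle\ge\Psi_t. \tag{3}$$
By Cauchy–Schwarz, $\langle v_t,\nabla\phi(x_t)\rangle\ge\Psi_t-r_t\sqrt{\Psi_t}$. Since $\|v_t\|^2\le\Psi_t$, smoothness yields
$$\phi(x_{t+1})\le\phi(x_t)-\frac1L\Big(\frac{\Psi_t}{2}-r_t\sqrt{\Psi_t}\Big)\le\phi(x_t)-\frac1L\Big(\frac{\Psi_t}{4}-r_t^2\Big).$$
Summing over $t$, we obtain
$$\bar\Psi:=\frac1T\sum_t\Psi_t\le\frac{4L\Delta}{T}+\frac4T\sum_tr_t^2. \tag{4}$$

**Step 3: from reports to honest gradients.** Let $B_t$ be the set of clients outside $F_t$ that were not retired before round $t$. Apply Lemma 2(i) to $(w_t,R_t)$ and $B_t$. This gives a probability vector $\lambda_t=w_t-Q_ta_t$, where $a_t$ is supported on $B_t$ and $\|a_t\|_\infty\le2$.

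The vector $\lambda_t$ vanishes on $B_t$ and on the retired clients, so it is supported on $F_t\subseteq H$. Also $\chi(\lambda_t)\le5\sqrt{k/M}+4\sqrt\beta\le\gamma$, and
$$D_t\lambda_t=v_t-Y_tQ_ta_t-\Xi_t\lambda_t .$$
Put $z_t=\big(\sum_{i\in B_t}\sqrt{s_{t,i}}\big)^2$. The triangle inequality gives $\|Y_tQ_ta_t\|^2\le4z_t\|Y_tQ_t\|_F^2\le4z_t\Psi_t/c$. Hence
$$\mathcal P_\gamma(x_t)\le3\Psi_t+\frac{12z_t}{c}\Psi_t+3\nu_t^2. \tag{5}$$

**Step 4: the share of the faulty clients.** We claim that $\sum_tz_t\le4cT$.

Under moving faults, Cauchy–Schwarz gives $z_t\le b=c$, which suffices.

Under fixed faults, let $C_t\subseteq B_t$ be the faulty clients retired at the end of round $t$. Since $\sum_is_{t,i}\le1$, Cauchy–Schwarz gives
$$z_t\le2|C_t|+2b\sum_{i\in B_t\setminus C_t}s_{t,i}.$$
There are at most $b$ faulty clients, and each belongs to at most one $C_t$. For each of them, the shares from the rounds in which it belongs to $B_t\setminus C_t$ sum to less than $T/k$. Thus
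$$\sum_tz_t\le2b+\frac{2b^2T}{k}\le4cT,$$
where we used $c=b^2/k$ and $T\ge k/b$.

**Step 5: the output.** Every round eligible for output has $\Psi_t\le2\bar\Psi$ and is chosen with probability at most $2/T$. Averaging (5) over $\tau$ and using Step 4 gives
$$\mathbb E_\tau\,\mathcal P_\gamma(x_\tau)\le198\,\bar\Psi+\frac6T\sum_t\nu_t^2 .$$
By Assumption 3 and $\gamma^2\ge1/M$,
$$\mathbb E\,\nu_t^2\le\frac{2\sigma^2}{K}\Big(\frac1M+\gamma^2\Big)\le\frac{4\gamma^2\sigma^2}{K},\qquad \mathbb E\|E_t+\Xi_t\|_F^2\le2M\Big(\zeta^2+\frac{\sigma^2}{K}\Big).$$
Combining these bounds with (2), (4) and $c/M\le\beta\le\gamma^2$, we get
$$\mathbb E\,\mathcal P_\gamma(x_\tau)=O\Big(\frac{L\Delta}{T}+\frac{c\,\zeta^2}{M}+\frac{\gamma^2\sigma^2}{K}\Big).$$
Finally, $c/M$ equals $\beta$ in case (a) and $81\beta^2/\gamma^2$ in case (b). ∎

### B.2 Strongly convex functions: proof of Theorem 2

We use Nesterov's constant-momentum method [20, Section 2.2]. For an $L$-smooth, $\mu$-strongly convex function $\phi$ with initial gap at most $\Delta$, its $n$-th iterate has gap at most $2\Delta\exp(-n\sqrt{\mu/L})$. Since $\|\nabla\phi\|^2\le2L(\phi-\inf\phi)$, the gradient at that iterate has norm at most $\varepsilon$ for
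$$n=\big\lceil\sqrt{L/\mu}\,\log(4L\Delta/\varepsilon^2)\big\rceil .$$
By a *run* we mean these $n$ gradient queries, followed by a query at the final iterate.

**The algorithm** proceeds in epochs. Let $Z$ be the matrix obtained by stacking the row $\mathbf 1^\top$ and all report matrices from earlier epochs. In an epoch, the server does the following.

1. It chooses a $\frac15$-certificate $(w^0,R^0)$ with $\chi(w^0)\le3.1\sqrt{k/M}$ and $ZQ^0=0$.
2. It starts a run from $x_0$. At each query $x$, it collects the reports $Y$ and looks for a $\frac12$-certificate with
$$\chi(w)\le5\sqrt{k/M},\qquad ZQ=0,\qquad YQ=0,\qquad Zw=Zw^0. \tag{6}$$
3. If there is none, the epoch ends. If the certificate found has $\|Yw\|\le\varepsilon$, the algorithm outputs $x$. Otherwise $Yw$ is used as the gradient at $x$. The epoch also ends when the run is complete.

Let $Z_H$ denote the honest columns of $Z$. Its rows lie in the row space of $P_H$, so its rank is between $1$ and $S$. Lemma 1 with $H'=H$ shows that the first step is always feasible.

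**The output is correct.** Apply Lemma 2(i) with $B=[M]\setminus H$ to any certificate satisfying (6). We obtain a probability vector $\lambda$ supported on $H$ with
$$\chi(\lambda)\le\gamma,\qquad Y\lambda=Yw,\qquad Z\lambda=Zw^0. \tag{7}$$
So the output satisfies $\mathcal P_\gamma(x)\le\varepsilon^2$. By strong convexity, it lies within $\varepsilon/\mu$ of the unique minimizer of $\sum_i\lambda_ih_i$, which is Pareto optimal.

**The algorithm stops within $S$ epochs.** Consider an epoch in which no report matrix enlarges the row space of $Z_H$. Each of its report matrices then satisfies $Y_H=XZ_H$ for some matrix $X$.

Apply Lemma 2(ii) to $(w^0,R^0)$ with $B=[M]\setminus H$. The resulting certificate $(w',R')$ has $w'$ supported on $H$, and it satisfies $Zw'=Zw^0$, $ZQ'=0$ and $\chi(w')\le5\sqrt{k/M}$. Moreover, $YQ'=XZQ'=0$. Thus (6) is feasible at every query of this epoch.

For any solution of (6), equation (7) gives
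$$Yw=Y\lambda=XZ\lambda=XZw'=Yw'=\sum_iw_i'\nabla h_i(x).$$
The run therefore receives exact gradients of the single function $\sum_iw'_ih_i$, and the algorithm stops during this epoch.

Consequently, every epoch that ends without an output raises the rank of $Z_H$. There are at most $S-1$ such epochs, so the algorithm uses at most $S(n+1)$ rounds. ∎

## C Proofs of the lower bounds and the threshold

### C.1 Moving faults: Theorems 3(a) and 5(b)

Let $d=1$ and $x_0=0$. Fix an integer $n\ge1$ and a number $g>0$ with $8\pi n^2g^2\le L\Delta$, and put $\ell=4\pi ng/L$.

For $0\le j<2n$, let $\psi_j$ be the $2n$-periodic function that equals $2\sin^2(\pi y)$ on $[j,j+1]$ and zero on the rest of $[0,2n]$. Define
$$\phi_j(x)=g\ell\int_0^{x/\ell}\big(1-2n\,\psi_j(y)\big)\,dy .$$
The integral of $\psi_j$ over a period is one, so $\phi_j$ is periodic. Moreover,
$$|\phi_j''|\le\frac{4\pi ng}{\ell}=L,\qquad \phi_j(0)-\inf\phi_j\le2ng\ell\le\Delta,\qquad |\phi_j'-g|\le4ng .$$

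Let all clients be honest, and split them into groups $0,\dots,n-1$. Consider two instances. In the first, group $s$ has loss $\phi_s$. In the second, it has loss $\phi_{n+s}$.

For a point $x$, let $j=\lfloor x/\ell\rfloor\bmod2n$, and call group $j\bmod n$ *active* at $x$. Every other group has derivative $g$ at $x$ in both instances. If $j\ge n$, the active group also has derivative $g$ in the first instance. If $j<n$, it has derivative $g$ in the second.

Thus every point has $\mathcal P_\infty(x)=g^2$ in at least one instance. If the adversary can make the active group's reports identical in the two instances, then $\hat x$ has the same law in both. In one of them,
$$\mathbb E\,\mathcal P_\infty(\hat x)\ge g^2/2. \tag{8}$$

*Proof of Theorem 3(a).* We may assume $\zeta>0$. Take $n=\lceil M/b\rceil\le2/\beta$ groups of size at most $b$, and set $g^2=\beta\zeta^2/64$. Then $8\pi n^2g^2\le\pi\zeta^2/(2\beta)\le L\Delta$.

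Assumption 1 holds with $S=1$ and $J(x)=g$, because $\beta(4ng)^2\le\zeta^2$. The adversary drops the reports of the active group, and (8) gives the claim. ∎

*Proof of Theorem 5(b).* Take $n=S$ groups of size at most $b_1+2b_2$, some possibly empty, and set $g^2=L\Delta/(8\pi S^2)$. Each instance has at most $S$ distinct losses, so Assumption 1 holds with $\zeta=0$.

Split each group into three parts, of sizes at most $b_1$, $b_2$ and $b_2$. When the group is active, its first part is silent. Its second part reports the derivative from the first instance, and its third part reports the derivative from the second. In either instance at most $b_2$ reports are false, so (8) applies. ∎

### C.2 Fixed faults: Theorem 3(b) and (c)

Let $d=n$ and $x_0=0$. Choose $n$ disjoint groups of at most $b$ clients each. Group $j$ has loss $\frac L2\|x-re_j\|^2$, and any remaining client has loss $\frac L2\|x\|^2$. Assumption 2 holds if $Lr^2/2\le\Delta$.

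In instance $j$, group $j$ is faulty but reports according to its stated loss. The output therefore has the same law in all $n$ instances. We use one of two layouts:

- **(I)** Every group has exactly $b$ clients, and $n\beta\ge4\gamma^2$.
- **(II)** There are $n=\lceil M/b\rceil$ groups, and they cover all clients.

Let $\lambda$ be a probability vector with $\chi(\lambda)\le\gamma$, and let $\Lambda_l$ be its total weight on group $l$. In both layouts,
$$\|\Lambda\|\ge\beta\sqrt n/2. \tag{9}$$
In layout (I), this follows from $\|\Lambda-\beta\mathbf 1\|^2\le b\|\lambda-u\|^2\le\beta\gamma^2\le n\beta^2/4$. In layout (II), it follows from $\sum_l\Lambda_l=1$ and $n\le2/\beta$.

The weighted gradient at $x$ is $L(x-r\Lambda)$. We distinguish two cases.

- If $\|x\|\le r\beta\sqrt n/4$, then (9) gives $\mathcal P_\gamma(x)\ge L^2r^2\beta^2/16$ in every instance.
- Otherwise, note that $\Lambda_j=0$ in instance $j$, so $\mathcal P_\gamma(x)\ge L^2x_j^2$ there. The average of this bound over $j$ is $L^2\|x\|^2/n\ge L^2r^2\beta^2/16$.

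Hence in some instance
$$\mathbb E\,\mathcal P_\gamma(\hat x)\ge L^2r^2\beta^2/16. \tag{10}$$

*Proof of Theorem 3(b).* Let $M'\ge b$ be the number of clients in the groups, and choose $L^2r^2=M\zeta^2/M'$. Assumption 1 holds with $S=1$ and $J(x)=Lx$. Assumption 2 holds because $L^2r^2\le\zeta^2/\beta\le L\Delta$.

If $\gamma^2\le1/5$, use layout (I) with $n=\lceil4\gamma^2/\beta\rceil$. Since $\gamma^2\ge\beta$, we have $M'=nb\le5\gamma^2M\le M$. Then (10) gives $\beta^2\zeta^2/(80\gamma^2)$.

If $\gamma^2>1/5$, use layout (II). Then (10) gives $\beta^2\zeta^2/16$, which implies the claim. ∎

*Proof of Theorem 3(c).* If $M\le Sb$, use layout (II). Otherwise $\gamma^2\le S\beta/4$, and we use layout (I) with $n=S$. In each instance the honest clients have at most $S$ distinct losses, so Assumption 1 holds with $\zeta=0$. Taking $Lr^2=2\Delta$ in (10) proves the claim. ∎

### C.3 Attaining the threshold: Theorem 5(a)

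Put $b'=b_1+2b_2$, and consider all sets $I\subseteq H$ with $|I|\ge M-b'$. Write $|H|=M-j$. Any $S$ of these sets together omit at most
$$S(b'-j)<M-Sj\le|H|$$
honest clients, so they have a common member.

The convex sets $\operatorname{conv}\{p_i:i\in I\}$ lie in an affine space of dimension $S-1$, and any $S$ of them intersect. By Helly's theorem, they all contain a common point $q$. Write $q=\sum_{i\in H}\lambda_ip_i$ for a probability vector $\lambda$, and let $\phi=\sum_i\lambda_ih_i$. Then $\nabla\phi(x)=J(x)q$.

In round $t$, let $\mathcal K_t$ be the intersection of the convex hulls obtained by deleting at most $b_2$ of the received reports in all possible ways. Each of these hulls contains the true gradients of at least $M-b'$ honest clients, so it contains $J(x_t)q$. Hence $\nabla\phi(x_t)\in\mathcal K_t$.

Let $v_t$ be the shortest vector in $\mathcal K_t$, and set $x_{t+1}=x_t-v_t/L$. Then $\langle v_t,\nabla\phi(x_t)\rangle\ge\|v_t\|^2$, so
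$$\phi(x_{t+1})\le\phi(x_t)-\frac{\|v_t\|^2}{2L}.$$
Summing gives $\min_t\|v_t\|^2\le2L\Delta/T$.

One of the hulls defining $\mathcal K_t$ uses only true honest gradients, so $\mathcal P_\infty(x_t)\le\|v_t\|^2$. The server outputs the iterate with the smallest $\|v_t\|$. ∎
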